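\documentclass[journal, twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\renewcommand{\O}{\mathcal{O}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Y}{\mathcal{Y}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Limits to Coexistence Under Imitation in Well-Mixed Heterogeneous Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population that copies its highest earner may switch between strategies forever. We ask how many strategies it can keep alive. The population is well mixed, its $n$ agents revise one at a time in random order, and ties are broken by a fixed priority. Each agent has her own utility, an arbitrary function of her strategy and of the number of players of every strategy. We show that each pair of surviving strategies needs an agent who anticoordinates between them, so coordinators almost surely reach consensus with any number of strategies. We then show that a minority suffices to limit diversity, whatever the utilities of the rest. If $k\geq2$ strategies survive and $d$ agents are never highest earners in the long run, then $n\geq k(d+2)-1$, and this bound is attained. If $c\geq1$ agents have increasing returns, meaning that their utility for a strategy is a nondecreasing function of its number of players alone, then $n\geq(k-1)c+2$. This determines the largest possible $c$ to within two agents. For the wider class of bandwagon agents we obtain $c\leq n/(k-1)+2km$, where $m$ is the number of types and $k$ counts only strategies that keep more than $2m$ players. Finally, for a fixed number of strategies and independent, identically and continuously distributed matrix payoffs, the probability that perpetual fluctuation is possible is exponentially small in $n$.
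\end{abstract}

\section{Introduction}
Copying the most successful individual requires no knowledge of one's own payoffs, which makes it a natural model for firms choosing products or researchers choosing topics \cite{vega}. It is also a poor guide when individuals differ, since what rewards one of them may not reward another \cite{hedlund}. If everybody revises at once, the whole population adopts a single strategy. If individuals revise one at a time, every switch changes the payoffs and possibly the highest earner, so several strategies may stay in use forever. Imitation never reinvents a lost strategy. Two basic questions are therefore how much diversity it can sustain, and which individuals sustain it.

For two strategies and matrix games, Fu and Ramazi \cite{fu} described the perpetual fluctuations of a well-mixed heterogeneous population by means of two ``walls'' that confine the number of cooperators. They proved equilibration when \emph{every} agent plays a coordination or prisoner's dilemma game, and left more strategies and nonlinear utilities as open directions. Later work added best-responders \cite{le} and showed, for polynomial utilities, that the relative amplitude of the fluctuations vanishes in large populations \cite{agh}. Both studies keep two strategies. On networks, equilibration is known when all imitators are opponent-coordinating, that is, earn most when their opponents match them, and it can fail otherwise \cite{ramazi}. It is also known when every agent's revision protocol is coordinating \cite{sakhaei}. However, that property of an imitator depends on the utilities of the others, and with three strategies it can fail even among opponent-coordinating agents \cite{sakhaei}. All of these equilibration conditions constrain the entire population. To our knowledge, no earlier result limits the number of surviving strategies through an assumption on only part of it.

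We study a finite well-mixed population with any number of strategies and arbitrary individual utilities, under random asynchronous activation and a fixed priority for ties. There are four contributions.
\emph{i)} Every pair of surviving strategies needs an anticoordinating agent (Theorem~\ref{th:pair}). This extends the equilibration theorem of \cite{fu} in both of the above directions, apart from the convention for ties.
\emph{ii)} For $k\geq 2$ strategies to survive, more than a share $1-1/k$ of the agents must take turns as highest earners. We find the exact bound (Theorem~\ref{th:lead}).
\emph{iii)} A share $1/k$ of agents with increasing returns leaves at most $k$ strategies, regardless of the utilities of the others (Theorem~\ref{th:ir}). This critical mass is sharp. Asymptotically it is also the critical mass of bandwagon agents, when the number of types is fixed and strategies that become very rare are not counted (Theorem~\ref{th:band}).
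\emph{iv)} With a fixed number of strategies and i.i.d.\ continuous matrix payoffs, populations that can fluctuate forever are exponentially rare (Corollary~\ref{cor:random}).

The main tool is a reduction that finds, inside any fluctuation, a smaller one that uses prescribed strategies and contains prescribed agents of the above kinds. We combine it with the idea, taken from \cite{fu}, of exchanging agents at a wall. The proofs are in the Appendix.

\section{Imitation with many strategies}\label{sec:model}
Each of the agents $1,\ldots,n$ plays one of the strategies $1,\ldots,K$. A \emph{state} $\sigma$ lists their strategies. Its \emph{count} $x=x(\sigma)$ is the vector whose entry $x_s$ is the number of $s$-players, and $e_s$ denotes the $s$th unit vector. Agent $i$ earns $u_i(\sigma_i,x)$, where $u_i(s,x)$ is an arbitrary real function defined for all strategies and counts. Agents with the same function form a \emph{type}. In a \emph{matrix game},
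\[
 u_i(s,x)=\sum_{r}\pi^i_{sr}x_r .
\]

At each time one agent is active. Given the past, each agent is chosen with probability at least some fixed $p>0$. The active agent adopts the strategy of a highest earner. If several strategies qualify, she takes the one with the smallest label, as in \cite{agh}. Replacing $u_i(s,x)$ by $u_i(s,x)-\varepsilon s$ for a small $\varepsilon>0$ gives the same dynamics without ties. We therefore assume that
\begin{equation}\label{eq:ties}
 u_i(s,x)\neq u_j(t,x)\quad\text{for all } i,j,x \text{ and } s\neq t .
\end{equation}
An agent \emph{leads} at a state if nobody earns more. All leaders play the same strategy, which is said to \emph{win}. Agent $i$ \emph{prefers} $s$ to $t$ at $x$ if $u_i(s,x)>u_i(t,x)$.

A nonempty set of states is \emph{invariant} if no activation leads out of it. The state space is finite, so almost surely the trajectory enters a minimal invariant set and visits each of its states infinitely often. Since a lost strategy cannot return, all states of that set use the same strategies, which form its \emph{support}. If the support is a single strategy, the set is a \emph{consensus} state. Otherwise, following \cite{fu}, we call it a \emph{fluctuation set}.

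We use three nested classes of agents. Agent $i$
\begin{itemize}
\item is a \emph{coordinator} if, for all $s\neq t$, the sign of $u_i(s,x)-u_i(t,x)$ never decreases when $x$ is replaced by $x+e_s-e_t$;
\item is a \emph{bandwagon agent} if that sign never decreases when $x$ is replaced by $x+e_r-e_t$, for any $r\neq t$;
\item has \emph{increasing returns} if $u_i(s,x)=v_i(s,x_s)$, where $v_i(s,\cdot)$ is nondecreasing for every $s$.
\end{itemize}
Each class contains the next. The first condition is a single-crossing property \cite{milgrom}, the second is an ordinal version of the marginal bandwagon property \cite{kandori}, and the third is the usual model of technology adoption \cite{arthur}. All three survive the perturbation leading to \eqref{eq:ties}. They describe utilities only; every agent remains an imitator.

Our necessary conditions also hold if ties are broken uniformly at random, because a minimal invariant set for that rule contains one for the priority rule with the same support. In \cite{fu}, an agent keeps her strategy in a tie. That rule is covered when \eqref{eq:ties} holds for the original utilities, which is the case for almost all payoff matrices.

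\section{Example}\label{sec:example}
Take $100$ agents and three strategies, and let $z=(3,49,49)$. The first type consists of $53$ agents who dislike crowding and earn $z_s-x_s$ from strategy $s$. The second consists of $47$ agents who earn $1/2$ from strategy $1$ and $-1$ from the others. Consider the counts
\[
 (2,49,49),\qquad(3,48,49),\qquad(3,49,48).
\]
At the first, only the $1$-players earn a positive amount, so strategy $1$ wins. At the second, some $2$-player is of the first type and earns $1$, so strategy $2$ wins. Likewise, strategy $3$ wins at the third. Every switch leads from one of these counts to another, and all three strategies survive forever.

The second type has constant utilities, and hence increasing returns. Could $50$ such agents be accommodated by a better choice of utilities for the other $50$? Those utilities may be all different and nonlinear, and the fluctuation may range over many counts. Section~\ref{sec:revisit} gives the answer.

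\section{Subsystems}
Let $\O$ be a fluctuation set, and let $T$ be a set of at least two strategies in its support. A nonempty set $\P\subseteq\O$ is a \emph{$T$-subsystem} if there is a set $G$ of agents, its \emph{members}, such that
\begin{enumerate}
\item at every state of $\P$, the agents playing strategies in $T$ are exactly the members, and each nonmember plays one fixed strategy throughout $\P$;
\item at every state of $\P$, the winner is in $T$;
\item activating a member never leads out of $\P$.
\end{enumerate}
The set $\O$ is itself a subsystem. Every $T$-subsystem contains a minimal one with the same members, whose states are reachable from one another by activating members.

Call two sets \emph{comparable} if one contains the other. The following reduction lets us choose the strategies of a subsystem and, in part, its members.

\begin{lemma}\label{lem:reduce}
Let $\P$ be a $T$-subsystem, let $C$ be a set of its members, and let $T'\subseteq T$ with $|T'|\geq2$.
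\begin{enumerate}
\item[(a)] $\P$ contains a $T'$-subsystem whose set of members is comparable with $C$.
\item[(b)] If all agents of $C$ play in $T'$ at some $\sigma\in\P$, this subsystem can be chosen so that every agent who plays outside $T'$ at $\sigma$ keeps that strategy.
\end{enumerate}
\end{lemma}

In an $\{s,t\}$-subsystem, we call the number of $s$-players the \emph{level}. The level $h$ determines the count, which we denote by $x^h$. For a minimal $\{s,t\}$-subsystem we always write $g$ for the number of members and $a,a+1,\ldots,b$ for the levels that occur. Neither strategy can disappear and a switch is always possible, so
\[
 1\leq a<b\leq g-1 .
\]
Strategy $s$ wins at every state of level $a$, and $t$ wins at every state of level $b$. Exchanging the names of $s$ and $t$ exchanges $a$ and $g-b$.

\section{Fluctuation sets}
We first identify the agents without whom a fluctuation is impossible.

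\begin{lemma}\label{lem:two}
Every $\{s,t\}$-subsystem has a member who prefers $s$ to $t$ at one of its levels and $t$ to $s$ at a higher one. Consequently, every subsystem has a member who is not a coordinator.
\end{lemma}

\begin{theorem}\label{th:pair}
For every two strategies $s,t$ in the support of a fluctuation set, there are counts $x$ and $y=x+j(e_s-e_t)$ of that set, with $j\geq1$, and an agent who prefers $s$ to $t$ at $x$ but $t$ to $s$ at $y$. In particular, a population of coordinators almost surely reaches consensus from every initial state.
\end{theorem}

To count the surviving strategies, we need to know how close to extinction a wall can be. The next result plays the role of the wall inequalities of \cite{fu}.

\begin{lemma}\label{lem:wall}
Let $D$ be a set of members of a minimal $\{s,t\}$-subsystem $\P$.
\begin{enumerate}
\item[(a)] If no agent of $D$ leads at any state of $\P$, then $a>|D|$.
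\item[(b)] Let $h=\min\{a+1,b-1\}$, and let $q\in D$ maximize $u_q(t,x^h)$ over $D$. Suppose that no $s$-player in $D$ leads at any state of $\P$ of level at most $h$ at which $q$ plays $t$. Then $a\geq|D|$.
\item[(c)] If $a\geq|D|$, then $\P$ has a state with at least $g-b+1$ players of $t$, none of them in $D$. Moreover, for each $i\in D$ it has a state with at least $g-b+1$ players of $t$, among whom $i$ is the only agent of $D$.
\end{enumerate}
\end{lemma}

Suppose that $d$ agents never lead. They can be gathered into any two strategies, and then both must be large. One of the two can be cleared of these agents and set aside, after which the same agents can be used again. This gives an exact limit on diversity.

\begin{theorem}\label{th:lead}
If a fluctuation set has $k$ strategies in its support and $d$ agents lead at none of its states, then
\[
 n\geq k(d+2)-1 .
\]
\end{theorem}

Lasting diversity thus requires a high turnover at the top. Two strategies cannot both survive unless more than half of the agents lead from time to time, and ten strategies require more than ninety percent. No assumption on the utilities is involved.

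\section{Critical mass}
Agents with increasing returns may lead, and may even protect a strategy, as in Section~\ref{sec:example}. However, they cannot protect both strategies of a pair.

\begin{lemma}\label{lem:ir}
If $D$ is a nonempty set of members with increasing returns in a minimal $\{s,t\}$-subsystem, then $a\geq|D|$ or $g-b\geq|D|$.
\end{lemma}

When a third strategy is available, one of these agents can be left on it with a utility so high that the others protect neither strategy of the pair. This leads to our main result.

\begin{theorem}\label{th:ir}
Suppose that $c\geq1$ agents have increasing returns, while the other agents have arbitrary utilities. If a fluctuation set has $k$ strategies in its support, then
\[
 n\geq(k-1)c+2 .
\]
Hence, for any integer $\ell\geq1$, if at least $n/\ell$ agents have increasing returns, then from every initial state almost surely at most $\ell$ strategies survive.
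\end{theorem}

The case $\ell=1$ is a familiar kind of equilibration result, with a hypothesis on everybody. The theorem shows that half of the population already suffices to leave at most two strategies, a third to leave at most three, and so on. The agents in question need not agree on which strategy is best, and all $n$ utility functions may be different.

The utility of a bandwagon agent can contain an arbitrary strategy-independent term, so it cannot be compared across counts. For these agents we use a wall inequality that holds for all strategies at a common count. Given a $T$-subsystem, a count $x$, and $t\in T$, let $\Y_t(x)$ be the set of counts $y$ with
\[
 y_s\geq x_s\ \ (s\in T\setminus\{t\}),\qquad y_s=x_s\ \ (s\notin T).
\]
These are the counts obtained from $x$ by moving players from $t$ to other strategies of $T$. An agent \emph{rejects $t$ from $x$} if, at every $y\in\Y_t(x)$, she prefers some strategy of $T$ to $t$.

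\begin{proposition}\label{prop:walls}
Consider a population with $m$ types and a $T$-subsystem, $|T|=k$, at all of whose states every strategy of $T$ has more than $2m$ players. The subsystem has a count $x$ such that, for each $t\in T$, at most $x_t+2(k-1)m$ members reject $t$ from $x$.
\end{proposition}

\begin{theorem}\label{th:band}
Consider a population with $m$ types that includes $c$ bandwagon agents. If each of $k\geq2$ strategies has more than $2m$ players at every state of a fluctuation set, then
\[
 c\leq\frac{n}{k-1}+2km .
\]
\end{theorem}

Thus, if the number of types is fixed and the bandwagon agents have a fixed share greater than $1/\ell$, then in all sufficiently large populations at most $\ell$ strategies permanently keep more than $2m$ players. Unlike Theorem~\ref{th:ir}, this does not assert that the other strategies die out.

\section{Revisiting the example}\label{sec:revisit}
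With $50$ agents of the second type, three surviving strategies would require $n\geq102$ by Theorem~\ref{th:ir}. So no choice of utilities for the other $50$ agents preserves all three. In the original population, Theorem~\ref{th:lead} shows that at least $69$ agents lead in a fluctuation set with three strategies. At least $16$ of them are of the second type.

The same construction shows that the bounds are sharp, already for matrix games.

\begin{proposition}\label{prop:sharp}
Let $k\geq2$. There is a matrix-game population of $n$ agents, with at most two types, that has a fluctuation set with $k$ strategies and
\begin{enumerate}
\item[(a)] $d$ agents who never lead in that set, whenever $n\geq k(d+2)-1$; or, alternatively,
\item[(b)] $c$ agents with increasing returns, whenever $n\geq(k-1)(c+2)+1$.
\end{enumerate}
In (b), if $c\geq4$ and $n\geq(k-1)(c+2)+5$, every strategy keeps more than four players.
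\end{proposition}

Therefore Theorem~\ref{th:lead} is exact, Theorem~\ref{th:ir} gives the largest possible $c$ to within two agents, and the term $n/(k-1)$ in Theorem~\ref{th:band} cannot be improved.

\section{Convergence in well-known games}
\subsection*{Coordination, dominance, and zero-sum games}
An agent with payoff matrix $\pi$ is a coordinator if
\begin{equation}\label{eq:matrix}
 \pi_{ss}+\pi_{tt}\geq\pi_{st}+\pi_{ts}\quad\text{for all } s,t .
\end{equation}
This holds in every coordination game, where $\pi_{ss}>\pi_{ts}$ for $t\neq s$. It also holds in every symmetric zero-sum game, such as standard rock--paper--scissors. An agent whose strategies are totally ordered by strict dominance, as in the prisoner's dilemma, is a coordinator too, since her preferences never change. Theorem~\ref{th:pair} gives the following.

\begin{corollary}
Every population in which each agent has a coordination matrix, a symmetric zero-sum game, or a matrix whose rows are totally ordered by strict dominance almost surely reaches consensus.
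\end{corollary}

Among these, the matrices ordered by dominance give bandwagon agents, as do those with $\pi_{tt}-\pi_{st}\geq\pi_{tr}-\pi_{sr}$ for all $r,s,t$. Nonnegative diagonal matrices give increasing returns.

\subsection*{Random games}
When payoff matrices are drawn at random, a positive share of the agents anticoordinate, and Theorem~\ref{th:pair} does not yield consensus. Theorem~\ref{th:lead} does, because one fortunate agent outearns most of the others in every state.

\begin{corollary}\label{cor:random}
Let all entries of all $K\times K$ payoff matrices be independent with a common continuous distribution. The probability that the population has a fluctuation set is at most
\[
 e^{-n/8}+\bigl(1-(4K^2)^{-K^2}\bigr)^n .
\]
\end{corollary}

\section{Concluding remarks}
In a well-mixed population of imitators, anticoordinating agents are necessary for perpetual fluctuation, with any number of strategies and any utilities. They are far from sufficient. The number of surviving strategies is limited by the reciprocal of the share of agents who never lead and, up to rounding, by the reciprocal of the share who have increasing returns. A planner can therefore cap the number of long-run strategies by adding agents with increasing returns, without knowing the utilities of anyone else.

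Three questions remain open:
\emph{(i)} whether the same critical mass holds for arbitrary coordinators;
\emph{(ii)} whether Theorem~\ref{th:band} holds without its restrictions on types and on rare strategies;
\emph{(iii)} how long extinction takes, since our results hold almost surely and give no useful rate.

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{lem:reduce}]
Let $G'(\sigma)$ be the set of agents playing in $T'$ at $\sigma$. Starting anywhere in $\P$, repeat the following step while it is possible. If the winner is in $T'$, activate an agent of $C\setminus G'(\sigma)$; otherwise, activate an agent of $G'(\sigma)\setminus C$. These agents are members, so the state stays in $\P$. Each step shrinks the symmetric difference of $G'(\sigma)$ and $C$. The process therefore stops, at a state $\sigma$ where the two sets are comparable. In case (b), use the given state $\sigma$ instead.

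Consider the states reachable from $\sigma$ by activating only agents who currently play in $T'$. Among those whose set of $T'$-players is comparable with $C$, choose $\sigma'$ with the fewest $T'$-players, and put $G'=G'(\sigma')$.

At any such reachable state whose set of $T'$-players is $G'$, the winner is in $T'$. Otherwise, activate an agent of $G'\setminus C$ if there is one, and any agent of $G'$ if not. She leaves $T'$, and the smaller set is still comparable with $C$, a contradiction. By induction, activating agents of $G'$ from $\sigma'$ never changes the set of $T'$-players. The states so obtained form the required subsystem. No agent outside $G'(\sigma)$ has been activated after $\sigma$, which proves (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:two}]
We may take the subsystem to be minimal. For $a\leq h\leq b$, let $H_h$ be the set of members who prefer $t$ to $s$ at $x^h$. Put $H_h=H_a$ for $h<a$ and $H_h=H_b$ for $h>b$. If the first assertion fails, then $H_{h+1}\subseteq H_h$ for all $h$.

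Let $w\geq0$ be the largest integer with $|H_w|\geq w$. Then $|H_{w+1}|\leq w$, so there is a set $Z$ with
\[
 H_{w+1}\subseteq Z\subseteq H_w,\qquad |Z|=w .
\]
(This is the threshold construction of an equilibrium in a two-strategy congestion game with player-specific payoffs \cite{milchtaich}, applied to the reversed preferences.) When $s$ wins, activate a $t$-player in $Z$. When $t$ wins, activate an $s$-player outside $Z$. Each step brings the set of $s$-players closer to $Z$, so the process stops in one of two cases.

\emph{Case 1: $t$ wins and every $s$-player is in $Z$.} The level $h$ is at most $w$, so every $s$-player belongs to $H_{h-1}$. Let $y=x^h+e_t-e_s$, and activate an $s$-player $j$ with the largest $u_j(s,y)$. The new state is in the subsystem, so $h-1\geq a$ and $y=x^{h-1}$. For every remaining $s$-player $i$,
\[
 u_j(t,y)>u_j(s,y)\geq u_i(s,y).
\]
Thus $s$ does not win, and Case 1 holds at level $h-1$. The level can be lowered indefinitely, which is impossible.

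\emph{Case 2: $s$ wins and no $t$-player is in $Z$.} Now $h\geq w$, so no $t$-player belongs to $H_{h+1}$. Activate a $t$-player $j$ with the largest $u_j(t,x^h+e_s-e_t)$. As above, Case 2 holds at level $h+1$, and the level can be raised indefinitely. This is again impossible.

For the last assertion, Lemma~\ref{lem:reduce} with $C=\emptyset$ shows that every subsystem contains one with two strategies. The member just found is not a coordinator.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:pair}]
Apply Lemma~\ref{lem:reduce} to the fluctuation set with $T'=\{s,t\}$ and $C=\emptyset$, and then apply Lemma~\ref{lem:two}. A population of coordinators therefore has no fluctuation set, so all of its minimal invariant sets are consensus states.
\end{IEEEproof}

The members of a subsystem include a leader, and by Lemma~\ref{lem:two} they include an agent who is not a coordinator. This gives a fact that we use repeatedly:
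\begin{quote}
$(\ast)$ If $C$ consists of coordinators, or consists of agents who never lead in $\O$, then the subsystem provided by Lemma~\ref{lem:reduce} has all agents of $C$ among its members.
\end{quote}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:wall}]
We prove (a) and (b) together. Put $E=D$ in (a) and $E=D\setminus\{q\}$ in (b), and assume for a contradiction that $|E|\geq a$. Call a state of $\P$ \emph{good} if its level is $a+1$ and $t$ wins. By minimality some switch leads from level $a+1$ to level $a$, so a good state exists. Choose a good state $\sigma$ with as many $s$-players in $E$ as possible.

Activate an $s$-player outside $E$ if there is one, and any $s$-player otherwise. In (b), choose $q$ if she plays $s$. The new state has level $a$, and in (b) agent $q$ now plays $t$. Strategy $s$ wins, and by hypothesis its leaders are outside $E$. Hence $\sigma$ did have an $s$-player outside $E$, and the activated agent was outside $E$. Moreover, at most $a-1$ agents of $E$ play $s$, so some $i\in E$ plays $t$, as she did at $\sigma$. Activate $i$. The resulting state $\sigma'$ has the same count as $\sigma$ and one more $s$-player in $E$.

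It remains to show that $\sigma'$ is good. This is automatic if $b=a+1$. Otherwise $h=a+1$, and the best utility among $t$-players is at least as high at $\sigma'$ as at $\sigma$. Indeed, only $i$ has left $t$. In (a) she did not lead at $\sigma$, and in (b) the $t$-player $q$ earns at least what $i$ did. Since $t$ won at $\sigma$, no agent who plays $s$ at both states leads at $\sigma'$. By hypothesis $i$ does not lead either. So $t$ wins at $\sigma'$, contradicting the choice of $\sigma$.

For (c), use the following rule. When $s$ wins, activate a $t$-player, taken from $D$ if possible. When $t$ wins, the level is at least $a+1>|D|$; activate an $s$-player outside $D$. Every step increases the number of players of the winner, so both strategies win infinitely often. No agent of $D$ ever moves to $t$. We thus reach a state where $t$ wins and all of $D$ play $s$. It has at least $g-b$ players of $t$. Activating an $s$-player outside $D$, or a prescribed $i\in D$, gives the required states.
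\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lead}]
Let $D$ be the set of the $d$ agents. We show by induction on $k\geq2$ that every $T$-subsystem $\P$ with $|T|=k$ whose members include $D$ has at least $k(d+2)-1$ members.

By $(\ast)$, $\P$ contains a minimal $\{s,t\}$-subsystem whose members include $D$. Lemma~\ref{lem:wall}(a), applied to both strategies, gives $a\geq d+1$ and $g-b\geq d+1$. Since $b>a$, we get $g\geq2d+3$, which settles $k=2$.

For $k\geq3$, Lemma~\ref{lem:wall}(c) gives a state of $\P$ with at least $d+2$ players of $t$, none in $D$. By Lemma~\ref{lem:reduce}(b) and $(\ast)$, $\P$ contains a $(T\setminus\{t\})$-subsystem whose members include $D$ and exclude these players. By induction it has at least $(k-1)(d+2)-1$ members. Adding the excluded players completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:ir}]
For a level $\ell$, define
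\[
 \alpha(\ell)=\max_{i\in D}v_i(s,\ell),\qquad
 \beta(\ell)=\max_{i\in D}v_i(t,g-\ell).
\]
Then $\alpha$ is nondecreasing, $\beta$ is nonincreasing, and they are never equal by \eqref{eq:ties}. Let $h$ and $q$ be as in Lemma~\ref{lem:wall}(b). If $\alpha(h)<\beta(h)$, then for all levels $\ell\leq h$,
\[
 v_q(t,g-\ell)\geq\beta(h)>\alpha(\ell).
\]
So Lemma~\ref{lem:wall}(b) applies and gives $a\geq|D|$. Otherwise $\alpha(h')>\beta(h')$ at the level $h'=\max\{a+1,b-1\}\geq h$. This level takes the place of $h$ when $s$ and $t$ are exchanged, and the same argument gives $g-b\geq|D|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:ir}]
Let $C$ be the set of the $c$ agents, all of whom are coordinators. We show by induction on $k\geq2$ that every $T$-subsystem $\P$ with $|T|=k$ whose members include $C$ has at least $(k-1)c+2$ members.

By $(\ast)$, $\P$ contains a minimal two-strategy subsystem whose members include $C$. By Lemma~\ref{lem:ir}, its strategies can be named so that $a\geq c$. Then $g\geq a+2\geq c+2$, which settles $k=2$.

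Let $k\geq3$. It suffices to find a state of $\P$ at which some $t\in T$ has at least $c$ players, none of them in $C$. Indeed, Lemma~\ref{lem:reduce}(b) and $(\ast)$ then give a $(T\setminus\{t\})$-subsystem whose members include $C$ and exclude these players, and by induction it has at least $(k-2)c+2$ members. If $c=1$, Lemma~\ref{lem:wall}(c) supplies such a state in the subsystem above. So let $c\geq2$.

Consider the triples $(\sigma,r,j)$ such that $\sigma\in\P$, $r\in T$, and $j$ is the only agent of $C$ playing $r$ at $\sigma$. Such triples exist by Lemma~\ref{lem:wall}(c). Choose one that maximizes the utility of $j$ at $\sigma$, and call this utility $M$. Put $D=C\setminus\{j\}$.

At $\sigma$, all agents of $D$ play in $T\setminus\{r\}$. By Lemma~\ref{lem:reduce}(b) and $(\ast)$, $\P$ contains a $(T\setminus\{r\})$-subsystem whose members include $D$ and in which all $r$-players of $\sigma$ still play $r$. By $(\ast)$ again, it contains a minimal $\{s,t\}$-subsystem $\P'$ whose members include $D$. From now on, $a$, $b$, and $g$ refer to $\P'$. Throughout $\P'$, agent $j$ earns at least $M$, by increasing returns, and $r$ does not win. Hence
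\begin{equation}\label{eq:M}
 \text{every leader in $\P'$ earns more than $M$.}
\end{equation}

By Lemma~\ref{lem:ir}, we may name $s$ and $t$ so that $a\geq|D|$. For each $i\in D$, Lemma~\ref{lem:wall}(c) gives a state of $\P'\subseteq\P$ with at least $g-b+1$ players of $t$, among whom $i$ is the only agent of $C$. The maximality of $M$ and the monotonicity of $v_i$ imply
\[
 v_i(t,g-b+1)\leq M\quad\text{for all } i\in D .
\]
In view of \eqref{eq:M}, no $t$-player in $D$ leads at any state of $\P'$ of level at least $b-1$. Lemma~\ref{lem:wall}(b), with $s$ and $t$ exchanged, now gives $g-b\geq|D|=c-1$. Finally, Lemma~\ref{lem:wall}(c) gives a state with at least $g-b+1\geq c$ players of $t$, none in $D$. Since $j$ plays $r$, none of them is in $C$. This completes the induction.

If $c\geq n/\ell$, a fluctuation set with more than $\ell$ strategies would give $n\geq\ell c+2>n$. This proves the last assertion.
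\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:walls}]
Denote the subsystem by $\P$.

\emph{Step 1: Making the winner depend on the count alone.}
The \emph{pattern} of a state is the set of pairs $(\theta,s)$, with $s\in T$, such that some agent of type $\theta$ plays $s$. Choose $\sigma_0\in\P$ whose pattern $\Pi$ is maximal under inclusion. For each pair in $\Pi$, select one agent who realizes it at $\sigma_0$, and call her an \emph{anchor}. There are at most $m$ anchors per strategy. Call the other members \emph{free}. Activating free agents cannot shrink the pattern, so by maximality the pattern remains $\Pi$.

Among the states reachable from $\sigma_0$ by activating free agents, let $\Q$ be a minimal nonempty set closed under such activations. At each of its states, every strategy of $T$ has more than $m$ free players. Every $s\in T$ wins somewhere in $\Q$, since otherwise all its free players could be removed. When $s$ wins, any free agent can adopt it. Hence
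\begin{equation}\label{eq:anchor}
 (\theta,s)\in\Pi\ \text{ for all $s\in T$ and all types $\theta$ of free agents.}
\end{equation}
Consequently, every assignment of the free agents to $T$, with all other agents as at $\sigma_0$, has pattern $\Pi$. Its winner is a function $W(y)$ of its count $y$.

\emph{Step 2: Rearranging the free agents.}
By Step 1, a permutation of the free agents maps $\Q$ onto a minimal set closed under activating free agents. Two such sets coincide if they meet. So if two free agents share a strategy at some state of $\Q$, their transposition preserves $\Q$. Fix a state of $\Q$ and a free agent $j$ who plays the winner there. Any other free agent, once activated, shares her strategy with $j$. Thus all transpositions of $j$ with another free agent preserve $\Q$, and hence so do all permutations of the free agents. In other words, at each count of $\Q$, all assignments of the free agents with that count occur in $\Q$.

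\emph{Step 3: Choosing $x$.}
Fix $t_1\in T$ and a state of $\Q$ where $t_1$ does not win. Activate free $t_1$-players until $t_1$ wins. This must happen, since they cannot run out. Let $x$ be the count reached and $x'$ the count just before it. Given $t\in T$, put $y^0=x'$ if $t=t_1$, and $y^0=x$ otherwise. In both cases,
\[
 W(y^0)\neq t,\qquad y^0+e_{W(y^0)}-e_t\in\Y_t(x),
\]
and $y^0_t\leq x_t+1$.

Assume for a contradiction that more than $x_t+2(k-1)m$ members reject $t$ from $x$. Let $R$ be the set of free agents among them. There are at most $km$ anchors, so $|R|\geq y^0_t+(k-2)m$. The following holds as long as the anchors of the strategies other than $t$ stay in place:
\begin{quote}
$(\dagger)$ At a count in $\Y_t(x)\cup\{y^0\}$, no $t$-player in $R$ leads.
\end{quote}
Indeed, at a count in $\Y_t(x)$ she prefers another strategy of $T$, which by \eqref{eq:anchor} is played by an anchor of her type. At $y^0$, her type paired with $t$ belongs to $\Pi$, so she earns less than an anchor playing $W(y^0)$.

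\emph{Step 4: Emptying $t$.}
For a state of $\P$ with count $y$, let $\mu$ be the number of $t$-players outside $R$. Call the state \emph{good} if
\begin{enumerate}
\item $y\in\Y_t(x)\cup\{y^0\}$, the winner $s$ differs from $t$, and $y+e_s-e_t\in\Y_t(x)$;
\item the anchors of the strategies other than $t$ are in place;
\item every strategy of $T\setminus\{t\}$ has at least $\mu$ players in $R$.
\end{enumerate}
A good state with count $y^0$ exists by Step 2. To see this, let $\mu_0\leq m$ be the number of anchors of $t$. Fill the $y^0_t-\mu_0$ free places of $t$, and $\mu_0$ free places of each other strategy of $T$, with agents of $R$. This takes $y^0_t+(k-2)\mu_0\leq|R|$ agents.

Choose a good state $\sigma$ that minimizes $\mu+y_t$, and let $s$ be its winner. Activate a $t$-player, taken from outside $R$ if possible. The new count lies in $\Y_t(x)$, a set that is closed under moves from $t$ to other strategies of $T$. If $t$ does not win, the new state is therefore good, contradicting minimality.

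So $t$ wins. By $(\dagger)$, a $t$-player outside $R$ remains. Hence $\mu\geq2$ at $\sigma$, and the activated agent was outside $R$. By condition 3, some $i\in R$ plays $s$. Activate her, obtaining a state $\sigma'$ with count $y$. The best utility among $s$-players is at least what it was at $\sigma$, because an anchor of the type of $i$ plays $s$. Apart from $i$, every agent not playing $s$ at $\sigma'$ earns what she did at $\sigma$, which is less than that utility. Agent $i$ does not lead, by $(\dagger)$. Thus $s$ wins at $\sigma'$. Compared with $\sigma$, the number $\mu$ has dropped by one, $s$ has lost one player in $R$, and the strategies other than $s$ and $t$ are unchanged. So $\sigma'$ is good, again contradicting minimality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:band}]
Let $T$ be the set of the $k$ strategies. Bandwagon agents are coordinators, so by $(\ast)$ there is a $T$-subsystem that has all $c$ of them as members. Let $x$ be given by Proposition~\ref{prop:walls}. A bandwagon agent has a most preferred strategy $s\in T$ at $x$. For $t\in T\setminus\{s\}$, she still prefers $s$ to $t$ after any sequence of moves out of $t$. She thus rejects $k-1$ strategies from $x$. Summing the bound of the proposition over $t\in T$ gives
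\[
 (k-1)c\leq n+2k(k-1)m . 
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:sharp}]
Let $K=k$, and let $z$ be a vector of integers $z_s\geq2$ with sum $n+1$. Agents of the first type have $\pi_{sr}=z_s/n$ for $r\neq s$ and $\pi_{ss}=z_s/n-1$, so they earn $z_s-x_s$. At the count $z-e_t$ they earn $1$ from $t$ and $0$ from every other strategy. It suffices to show that $t$ wins at every state with count $z-e_t$. A switch from $r$ to $t$ then leads to the count $z-e_r$, so these states form an invariant set, which contains a fluctuation set with all $k$ strategies.

For (a), let the second type consist of $d$ agents who always earn $-1$, and choose all $z_s\geq d+2$. At $z-e_t$, strategy $t$ has a player of the first type, so it wins. The second type never leads.

For (b), let the second type consist of $c$ agents who earn $1/2$ from strategy $1$ and $-1$ from the others. Choose $z_s=c+2$ for $s\geq2$ and $z_1=n+1-(k-1)(c+2)\geq2$. At $z-e_t$ with $t\geq2$, strategy $t$ has a player of the first type and wins. At $z-e_1$, only the $1$-players earn a positive amount. Under the additional assumptions, $z_s-1\geq5$ for all $s$.

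In both cases, the utilities of the second type come from a matrix with constant rows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:random}]
Choose $\lambda$ so that an entry exceeds $\lambda$ with probability $1/(4K^2)$. Call an agent \emph{high} if all her entries exceed $\lambda$, and \emph{low} if none does. An agent is high with probability $(4K^2)^{-K^2}$ and low with probability at least $3/4$. By Hoeffding's inequality, fewer than $n/2$ agents are low with probability at most $e^{-n/8}$. So, outside an event whose probability is at most the stated bound, some agent is high and at least $n/2$ agents are low. A high agent always earns more than $n\lambda$ and a low agent never does. Thus $d\geq n/2$ agents never lead, and by Theorem~\ref{th:lead} a fluctuation set would require $n\geq2d+3>n$.
\end{IEEEproof}

\end{document}
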